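# Random Candidates, Falling Standards: Online Team Formation with I.I.D. Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract** In online team formation, sets arrive one by one, each must be bought or dismissed at once, and uncovered elements incur penalties. Against an adversary, the best competitive ratio is $\Theta(\sqrt\rho)$ if the largest cost effectiveness $\rho$ of a set is known, and linear in $\rho$ otherwise. We ask what happens when a known number $m\ge2$ of sets are drawn independently from one unknown distribution, and expected costs are compared. For binary instances (weighted prize-collecting set cover) we determine the optimal exponent of $\rho$ for every $m$. If $\rho$ is known, a deterministic threshold rule has ratio $O(\rho^{(1-1/m)^m}\log^2(2\rho))$, whatever the number of elements. This exponent is below $1/e$, and was previously known to be attainable for a single element. If $\rho$ is unknown, the optimal exponent tends, as $m$ grows, to the root $0.567\ldots$ of $\omega=e^{-\omega}$. Finally, general coverage and requirements are strictly harder: even with a known distribution, the exponent exceeds $(1-1/m)^m$ for every $m$, and exceeds $0.39$ for large $m$.

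**Keywords** Competitive analysis · Team formation · Prize-collecting set cover · Prophet inequalities · Unknown distributions

## 1 Introduction

We study the Online Team Formation problem (OTF) of Fraigniaud, Halldórsson, Patt-Shamir, Rawitz and Rosén [5] with random candidates. Its offline version is the integer program

$$
\begin{array}{lll}
\min & \sum_{i=1}^m c_iy_i+\sum_{j=1}^n p_jz_j\\
\text{s.t.} & \sum_{i=1}^m a_{ij}y_i+z_j\ge b_j & \forall j\\
& y_i,z_j\in\mathbb N & \forall i,j.
\end{array}\tag{TF}
$$

The elements (skills) are given in advance, with requirements $b_j$ and penalties $p_j$. The sets (candidates) arrive online. When set $i$ reveals its cost $c_i$ and its coverage $(a_{ij})_j$, the value of $y_i$ must be fixed for good. The *cost effectiveness* of set $i$ is $\sum_j p_ja_{ij}/c_i$. An instance is *binary* if $a_{ij}\in\{0,1\}$ and $b_j=1$ for all $i,j$. Costs and penalties in a binary instance are arbitrary.

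In our model the $m$ sets are independent samples from a distribution $\mathcal D$. Our algorithms know $m$ but not $\mathcal D$. We write $\rho$ for the supremum of the cost effectiveness over the support of $\mathcal D$; it corresponds to $\rho_{\max}$ in [5]. The *competitive ratio* is $\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OPT}]$, where OPT is the optimum of (TF) for the sampled sets.

**Motivation.** Binary instances describe the hiring scenario behind OTF, in which every skill is either supplied by an employee or outsourced. The lower bounds of [5] rely on an adversary who decides whether an excellent candidate will show up at the end. Applicants who answer the same advertisement are more naturally modeled as samples from one pool.

Randomness of the input is singled out in [5] as a feature that separates the secretary problem from OTF, so it is natural to ask what randomness would buy. Shuffling an adversarial input buys nothing (see the remark in Sect. 3.2). Independent sampling, as we show, changes the exponent.

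**Contribution and Results.** For $m\ge2$ let

$$
\beta=1-\frac1m,\qquad \kappa_m=\beta^m,\qquad \omega_m=\min_{s\in\{1,\dots,m\}}\max\Big\{\beta^s,\frac{s-1}m\Big\}.
$$

For binary instances with known $\rho$, we give a deterministic algorithm whose ratio is at most $12\rho^{\kappa_m}\log^2(2\rho)$. It is the threshold rule of [5] with a threshold that falls over time. The exponent $\kappa_m<1/e$ is optimal already for one element, a case treated by Li and Wu [9]. Our contribution is that arbitrarily many elements and overlapping sets cost only a factor polylogarithmic in $\rho$.

For binary instances with unknown $\rho$, we obtain the ratio $36\rho^{\omega_m}\log^3(2\rho)$, and prove that no randomized algorithm has a smaller exponent. As far as we know, this is new even for one element.

For general instances, we prove that the exponent is strictly larger than $\kappa_m$, even if $\mathcal D$ is known. The adversarial model has no such separation. We do not determine the exponent for general instances.

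The exponents of $\rho$ compare as follows.

| Instances | Adversarial [5] | I.i.d., as $m\to\infty$ |
|---|---|---|
| Binary, $\rho$ known | $1/2$ | $1/e=0.367\ldots$ |
| Binary, $\rho$ unknown | $1$ | $\omega=0.567\ldots$ |
| General, $\rho$ known | $1/2$ | between $0.395$ and $1/2$ |

**Related Work.** With one element, our binary problem is the i.i.d. prophet inequality for cost minimization, which has no bounded ratio in general (see Livanos and Mehta [10], and also [3]). For costs in a known range $[1,\rho]$, Li and Wu [9] obtained the ratio $\rho^{\kappa_m}$ by a multi-threshold rule that does not know the distribution. They also gave a lower bound based on a truncated power law. The exact ratio for a known distribution is studied in [4]. We claim no novelty for the one-element case with known $\rho$.

Running such a rule separately for each element gives the ratio $n\rho^{\kappa_m}$. To our knowledge, the best previous bound that is independent of $n$ is the adversarial bound $2\sqrt\rho-1$ of [5].

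In stochastic and random-order set cover [6,7], the sets are fixed and the elements are random. The same direction of uncertainty appears in team formation with arriving tasks [1]. Falling thresholds are used for multi-pass streaming set cover [2], where a dismissed set returns in the next pass. Conditioning the offline optimum on the history of an online process is the basis of posterior matching [8]. We use a related device in the analysis only, with a history that omits the dismissed sets.

**Paper Organization.** Section 2 fixes notation. Sections 3 and 4 treat binary instances with known and unknown $\rho$, respectively. Section 5 deals with general instances.

## 2 Preliminaries

Throughout, $m\ge2$ and $\log$ denotes the base-2 logarithm. Until Sect. 5, all instances are binary.

A *type* is a pair $x=(S_x,c_x)$, where $S_x\subseteq[n]$ and $c_x$ is a positive rational. Thus $\mathcal D$ is a distribution on a countable set. Let $T_j$ be the family of types with $j\in S_x$. Write $p(S)=\sum_{j\in S}p_j$ and $P=p([n])>0$. We assume that $1\le\rho<\infty$, since for $\rho<1$ it is optimal to buy nothing.

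The symbol $\mu$ always denotes the expected optimum for $m$ samples, even when an algorithm is run on fewer. Every unit of penalty is either paid or avoided at a cost of at least $1/\rho$. Hence

$$
P/\rho\le\mu\le P. \tag{1}
$$

## 3 Known Cost Effectiveness

### 3.1 An Online Algorithm

Let $0<w_1\le\dots\le w_t\le1$, where $t\le m$. The *run with prices* $w_1,\dots,w_t$ examines $t$ samples. Let $U_\ell$ be the set of uncovered elements after step $\ell$, with $U_0=[n]$. In step $\ell$ the run buys the arriving set if and only if its type belongs to

$$
G_\ell=\{x:\ c_x\le w_\ell\, p(S_x\cap U_{\ell-1})\}.
$$

**Algorithm FALL$(r,s)$.** Given $r\ge1$ and $s\in\{1,\dots,m\}$, perform the run with prices

$$
w_\ell=r^{\beta^{s-\ell}-1},\qquad \ell=1,\dots,s,
$$

and pay the penalties of $U_s$.

*Example 1* For $m=3$, Algorithm FALL$(\rho,3)$ hires the first candidate if she saves at least $\rho^{5/9}$ times her cost. The required factor is $\rho^{1/3}$ for the second candidate and $1$ for the third.

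Informally, the difficulty with many elements is that the families $G_\ell$ are not nested. A type that would cover $j$ may stop being acceptable because its other elements get covered. We therefore track the types that stay acceptable until the end of the run. If these are rare, we show that the optimum must often do without them as well, and that this is expensive.

**Analysis.** Fix a run with prices $w_1,\dots,w_t$. Its *history* records, for each step, the type bought, or the symbol $\bot$ if nothing was bought. The first $\ell-1$ entries determine $U_{\ell-1}$ and $G_\ell$. We condition only on histories of positive probability. Define

$$
q_\ell(j)=1-\mathcal D(T_j\cap G_\ell),\qquad
H_\ell(j)=T_j\cap G_\ell\cap\dots\cap G_t,\qquad
\bar q_\ell(j)=1-\mathcal D(H_\ell(j)).
$$

Then $q_\ell(j)\le\bar q_\ell(j)$ and $\bar q_1(j)\ge\dots\ge\bar q_t(j)$. Note that $H_\ell(j)$ depends on later steps. If $j\in U_t$, then almost surely all $q_\ell(j)$ are positive, and we put

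$$
M_i(j)=\min_{i\le\ell\le t}\frac{w_\ell}{q_\ell(j)\cdots q_t(j)}.
$$

An expression multiplied by $\mathbf 1[j\in U_t]$ is understood to be zero when $j\notin U_t$.

**Observation 1** *For every $\ell\le t$, every history $g$ of length $\ell-1$ and every element $j$,*

$$
\mathbb E\left[\frac{\mathbf 1[j\in U_t]}{q_\ell(j)\cdots q_t(j)}\,\middle|\,g\right]\le\mathbf 1[j\in U_{\ell-1}].
$$

*Proof* The value $q_k(j)$ is determined before step $k$. If $j\in U_{k-1}$, it is the conditional probability that $j\in U_k$. Take conditional expectations for $k=t,t-1,\dots,\ell$ in turn. □

Our first lemma shows that the weights $p_jM_i(j)$ can be charged to penalties, and to types that do not stay acceptable.

**Lemma 2** *Let $i\le t$, and let $h$ be a history of length $i-1$. For every element $j$ and every type $x$,*

$$
\mathbb E\big[\mathbf 1[j\in U_t]\,M_i(j)\mid h\big]\le1
\qquad\text{and}\qquad
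\mathbb E\Bigg[\sum_{j\in U_t:\ x\in T_j\setminus H_i(j)}p_jM_i(j)\ \Bigg|\ h\Bigg]\le c_x .
$$

*Proof* The first inequality follows from Observation 1 with $\ell=i$, since $w_i\le1$.

For the second, let $L$ be the first step $\ell\in\{i,\dots,t\}$ with $x\notin G_\ell$. If there is no such step, the sum is empty. The event $L=\ell$ is determined by the history of length $\ell-1$. Condition on such a history, and bound $M_i(j)$ by $w_\ell/(q_\ell(j)\cdots q_t(j))$. By Observation 1, the conditional expectation of the sum is at most $w_\ell\,p(S_x\cap U_{\ell-1})$. This is less than $c_x$, because $x\notin G_\ell$. The events $L=\ell$ are disjoint, and the claim follows. □

Next we relate these weights to the optimum.

**Lemma 3** *Fix $i\le t$ and constants $\theta_1,\dots,\theta_{i-1}\in[0,1]$, and let $\Theta$ be their product. Let $C$ be the random set of elements $j\in U_t$ such that $\bar q_i(j)\ge\theta_\ell\,\bar q_\ell(j)$ for all $\ell<i$. Then*

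$$
\mathbb E\Bigg[\sum_{j\in C}p_j\,\Theta\,\bar q_i(j)^{m-i+1}M_i(j)\Bigg]\le\mu .
$$

*Proof* Consider a separate *shadow experiment*. Draw $m$ independent samples from $\mathcal D$, and fix an optimal solution for them. Apply the first $i-1$ steps of the run to the first $i-1$ samples, with one change: in step $\ell$, independently with probability $1-\theta_\ell$, the sample is ignored and $\bot$ is recorded.

Let $\eta(h,x)$ be the probability that the shadow history is $h$ and the optimal solution contains a set of type $x$. Let $\zeta(h,j)$ be the probability that the shadow history is $h$ and the optimal solution leaves $j$ uncovered. Then

$$
\sum_h\Big(\sum_jp_j\,\zeta(h,j)+\sum_xc_x\,\eta(h,x)\Big)\le\mu. \tag{2}
$$

Now fix a complete history of the real run and an element $j\in C$. Let $h$ be the prefix of length $i-1$, and let $\Pr[h]$ be its probability in the real run. The family $H=H_i(j)$ is now fixed. Let $F$ be the event that the shadow history is $h$ and none of the $m$ shadow samples belongs to $H$.

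The event $F$ imposes one condition on each of the $m$ positions, and these conditions are independent. There are three cases.

1. If $\ell\ge i$, the condition holds with probability $\bar q_i(j)$.
2. If $\ell<i$ and $h_\ell$ is a type $x$, then $j\notin S_x$, because $j\in U_t$. Hence $x\notin H$, and the condition holds with probability $\theta_\ell\mathcal D(x)$.
3. If $\ell<i$ and $h_\ell=\bot$, the condition holds with probability
$$
\bar q_i(j)-\theta_\ell\mathcal D(G_\ell\setminus H)\ \ge\ \theta_\ell\big(\bar q_\ell(j)-\mathcal D(G_\ell\setminus H)\big)\ \ge\ \theta_\ell\big(1-\mathcal D(G_\ell)\big).
$$
The first inequality uses $j\in C$, and the second uses $H_\ell(j)\subseteq G_\ell\cap H$.

In the last two cases we obtain at least $\theta_\ell$ times the corresponding factor of $\Pr[h]$. When $F$ occurs, the optimal solution either leaves $j$ uncovered or contains a type from $T_j\setminus H$. Therefore

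$$
\Pr[h]\,\Theta\,\bar q_i(j)^{m-i+1}\ \le\ \Pr[F]\ \le\ \zeta(h,j)+\sum_{x\in T_j\setminus H_i(j)}\eta(h,x). \tag{3}
$$

Multiply (3) by $p_jM_i(j)$, sum over $j\in C$, and extend the sum on the right to all $j\in U_t$. Then take the expectation over the real run conditioned on $h$. The numbers $\zeta(h,j)$ and $\eta(h,x)$ are constants, so Lemma 2 gives

$$
\Pr[h]\cdot\mathbb E\Bigg[\sum_{j\in C}p_j\,\Theta\,\bar q_i(j)^{m-i+1}M_i(j)\ \Bigg|\ h\Bigg]\le\sum_jp_j\,\zeta(h,j)+\sum_xc_x\,\eta(h,x).
$$

Summing over $h$ and applying (2) completes the proof. □

We can now bound the penalty left by a run whose prices do not rise too quickly.

**Lemma 4** *Let $R\ge P/\mu$, and suppose that $(Rw_{\ell+1})^\beta\le Rw_\ell$ for all $\ell<t$. Let $K=(Rw_1)^\beta$. Then*

$$
\mathbb E[p(U_t)]\le\Big(\log\frac{w_t}{w_1}+3\Big)\frac{2K\mu}{w_t}.
$$

*Proof* Let $\sigma_\ell=(Rw_\ell)^{-1/m}$. This sequence is non-increasing, and the hypothesis reads $\sigma_{\ell+1}w_{\ell+1}\le w_\ell$. By iterating, we get for every $\ell\le t$ that

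$$
w_t\,\sigma_\ell\cdots\sigma_t\le w_\ell\,\sigma_\ell
\qquad\text{and}\qquad
Rw_\ell\,\sigma_1\cdots\sigma_\ell\le Rw_1\sigma_1=K. \tag{4}
$$

Round $\sigma_\ell$ to $\pi_\ell=2^{-\lfloor\log(Rw_\ell)\rfloor/m}$. Then $\sigma_\ell\le\pi_\ell\le2^{1/m}\sigma_\ell$, so rounding changes a product of at most $m$ terms by a factor of at most $2$. The sequence $\pi_\ell$ is non-increasing. Let $I$ consist of the index $1$ and the indices $i$ with $\pi_i<\pi_{i-1}$. We have $|I|\le\log(w_t/w_1)+2$.

For $j\in U_t$, let $\lambda(j)=\max_\ell\bar q_\ell(j)/\pi_\ell$, and let $i(j)$ be the smallest index that attains the maximum. Since $\bar q_\ell(j)$ is non-increasing, $i(j)\in I$.

Partition $U_t$ into $|I|+1$ classes. One class contains the elements with $\lambda(j)\le1$, and the remaining elements are classified by $i(j)$. It suffices to show that the expected penalty of each class is at most $2K\mu/w_t$.

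If $\lambda(j)\le1$, then by (4),

$$
q_1(j)\cdots q_t(j)\le2\sigma_1\cdots\sigma_t\le\frac{2K}{Rw_t}.
$$

By Observation 1 with $\ell=1$, the expected penalty of this class is at most $2KP/(Rw_t)\le2K\mu/w_t$.

Next fix $i\in I$, and apply Lemma 3 with $\theta_\ell=\pi_i/\pi_\ell$. Suppose that $i(j)=i$ and $\lambda=\lambda(j)>1$. Then $\bar q_i(j)=\lambda\pi_i$, while $q_\ell(j)\le\bar q_\ell(j)\le\lambda\pi_\ell$ for all $\ell$. In particular, $j\in C$. Let $\ell\ge i$ attain the minimum in $M_i(j)$. We have

$$
\begin{aligned}
\Theta\,\bar q_i(j)^{m-i+1}M_i(j)
&\ge\frac{\lambda^{m-i+1}\pi_i^m}{\pi_1\cdots\pi_{i-1}}\cdot\frac{w_\ell}{\lambda^{t-\ell+1}\pi_\ell\cdots\pi_t}\\
&\ge\frac12\cdot\frac1{Rw_i\,\sigma_1\cdots\sigma_{i-1}}\cdot\frac{w_\ell}{\sigma_\ell\cdots\sigma_t}\\
&\ge\frac12\cdot\frac{\sigma_i}K\cdot\frac{w_t}{\sigma_\ell}\ \ge\ \frac{w_t}{2K}.
\end{aligned}
$$

The second inequality uses $m-i\ge t-\ell$, the bound $\pi_i^m\ge1/(Rw_i)$, and the fact that the denominators contain at most $m$ rounded terms altogether. The third inequality is (4). Lemma 3 now bounds the expected penalty of this class by $2K\mu/w_t$. □

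To account for the sets that are bought, we apply Lemma 4 to truncated runs.

**Theorem 1** *On binary instances, for every $r\ge1$ and $s\in\{1,\dots,m\}$, the expected cost of* FALL$(r,s)$ *is at most*

$$
12\log^2(2r)\cdot r^{\beta^s}\cdot\max\Big\{1,\frac P{r\mu}\Big\}^{\beta}\cdot\mu .
$$

*Proof* Let $R=\max\{r,P/\mu\}$ and $K=(Rw_1)^\beta=(R/r)^\beta r^{\beta^s}$. The prices satisfy $1/r\le w_1\le\dots\le w_s=1$ and

$$
(Rw_{\ell+1})^\beta=(R/r)^\beta\,rw_\ell\le Rw_\ell. \tag{5}
$$

If $j$ is first covered in step $\ell$, by a set of type $x$, let $\phi_j=c_x/p(S_x\cap U_{\ell-1})$, so that $\phi_j\le w_\ell$. If $j$ is never covered, let $\phi_j=1$. The cost of the algorithm is

$$
\sum_jp_j\phi_j=\int_0^1p(\{j:\phi_j>w\})\,dw .
$$

Fix $w\in(0,1)$, and let $t$ be the first index with $w_t>w$. Consider the run with prices $w_1,\dots,w_{t-1},w$ on the same samples. It agrees with the algorithm for $t-1$ steps, and if it buys the $t$th set, then so does the algorithm. Hence every element it covers has $\phi_j\le w$, and it leaves $\{j:\phi_j>w\}$ uncovered.

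By (5), Lemma 4 applies to this run. It bounds the expectation of the integrand by $6(Rw)^\beta\mu/w$ if $w<w_1$, and by $2(\log r+3)K\mu/w$ otherwise. Since $\beta\ge1/2$, the expected cost is at most

$$
\frac{6K\mu}\beta+2(\log r+3)K\mu\ln\frac1{w_1}\le\big(12+2(\log r+3)\log r\big)K\mu\le12\log^2(2r)\,K\mu. \qquad\square
$$

Combining Theorem 1 with (1), we obtain our first main result.

**Corollary 2** *On binary instances, Algorithm* FALL$(\rho,m)$ *is $12\rho^{\kappa_m}\log^2(2\rho)$-competitive. In particular, its ratio is $O(\rho^{1/e}\log^2(2\rho))$, uniformly in $m$, $n$ and $\mathcal D$.*

### 3.2 A Lower Bound

The following construction is a discrete form of the power law used in [9]. We include a proof because Sect. 4 needs the bound for algorithms that start late.

**Lemma 5** *For every integer $\rho\ge2$ there is a one-element binary instance with unit penalty and cost effectiveness $\rho$ such that the following holds for all $s\le m$. Every randomized algorithm that dismisses the first $m-s$ sets has ratio at least $\rho^{\beta^s}/(1+\ln\rho)$, even if it knows $\mathcal D$.*

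*Proof* We describe the instance scaled by $\rho$, so that the penalty is $\rho$. Every set covers the element, and its cost $c\in\{1,\dots,\rho\}$ satisfies $\Pr[c\ge y]=y^{-1/m}$ for $y=1,\dots,\rho$. Then $\mu=\sum_{y=1}^\rho1/y\le1+\ln\rho$.

Let $V_d$ be the least expected cost achievable when the element is uncovered and $d$ sets remain. Then $V_0=\rho$, and

$$
V_{d+1}=\mathbb E[\min\{c,V_d\}]=1+\int_1^{V_d}(\lfloor y\rfloor+1)^{-1/m}dy\ \ge\ 1+\int_1^{V_d}\beta y^{-1/m}dy=V_d^\beta .
$$

Here we used $\lfloor y\rfloor+1\le2y$ and $2^{-1/m}\ge\beta$. Hence $V_s\ge\rho^{\beta^s}$. □

Taking $s=m$ shows that Corollary 2 is tight up to a factor of $O(\log^3\rho)$.

**Remark.** Random order alone does not improve on $\sqrt\rho$, where $\rho$ is a known upper bound on the cost effectiveness (compare [3,10]). Take one element with penalty $\rho$, a perfect square. The first input has one set of cost $\sqrt\rho$ and $m-1$ sets of cost $\rho$. In the second, one of the latter costs $1$ instead.

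For $i\le m/2$, consider the prefix made of $i-1$ sets of cost $\rho$ followed by the set of cost $\sqrt\rho$. It has probability $1/m$ in the first input and at least $1/(2m)$ in the second. Let $q$ be the probability, averaged over $i$, that the algorithm buys some set of this prefix. The two ratios are at least $(1-q)\sqrt\rho/3$ and $q\sqrt\rho/6$, so one of them is at least $\sqrt\rho/9$.

## 4 Unknown Cost Effectiveness

In this section the algorithm is given only $m$ and the penalties.

### 4.1 An Online Algorithm

As in the classical secretary rule, we start by observing. A longer observation gives a more reliable estimate of the scale, but leaves fewer steps in which to lower the threshold.

**Algorithm WATCH.** Let $s$ attain the minimum in the definition of $\omega_m$, and let $k=m-s$. Dismiss the first $k$ sets. Let $r$ be the maximum of $1$ and their cost effectiveness values. Run FALL$(r,s)$ on the remaining sets.

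**Theorem 3** *On binary instances, Algorithm* WATCH *is $36\rho^{\omega_m}\log^3(2\rho)$-competitive.*

*Proof* Let $Q=P/\mu$, so that $1\le Q\le\rho$ by (1). The last $s$ sets are independent of $r$, and $r\le\rho$. By Theorem 1, the ratio is at most $12\log^2(2\rho)\,\mathbb E[Z]$, where

$$
Z=r^{\beta^s}\max\{1,Q/r\}^\beta.
$$

We first bound the lower tail of $r$. Let $y\ge1$, and let $\alpha$ be the probability that one sample has cost effectiveness at most $y$. If all $m$ samples have this property, then $\mathrm{OPT}\ge P/y$. Hence $\alpha^mP/y\le\mu$, and

$$
\Pr[r\le y]=\alpha^k\le(y/Q)^{k/m}.
$$

The event $r\ge Q$ contributes at most $\rho^{\beta^s}\le\rho^{\omega_m}$ to $\mathbb E[Z]$. Now let $y\in\{1,2,4,\dots\}$ with $y<Q$. If $y\le r<\min\{2y,Q\}$, then $Z\le y^{\beta^s}(Q/y)^\beta$, because $\beta^s\le\beta$. This event contributes at most

$$
y^{\beta^s}\Big(\frac Qy\Big)^\beta\Big(\frac{2y}Q\Big)^{k/m}\le2y^{\beta^s}\Big(\frac Qy\Big)^{(s-1)/m}\le2Q^{\omega_m}.
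$$

There are at most $\log(2\rho)$ such values of $y$. Thus $\mathbb E[Z]\le3\rho^{\omega_m}\log(2\rho)$, as required. □

### 4.2 A Lower Bound

We show that the observation phase cannot be avoided.

**Theorem 4** *Fix $m\ge2$ and a randomized algorithm that is given only $m$ and the penalties. Suppose that, for some constants $\Gamma$ and $\gamma$, its ratio is at most $\Gamma\rho^\gamma$ on every one-element binary instance with unit penalty. Then $\gamma\ge\omega_m$.*

*Proof* Consider inputs in which every set covers the element and costs at most $1$. If the algorithm never buys on such inputs, then $\gamma\ge1$. Otherwise, let $k$ be the smallest integer for which there are costs $c_1,\dots,c_{k+1}$ on which it buys set $k+1$ with some probability $\delta>0$. Put $s=m-k$.

By minimality, the algorithm dismisses the first $k$ sets almost surely. Letting $\rho\to\infty$ in Lemma 5 gives $\gamma\ge\beta^s$.

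Next, take a small rational $\varepsilon>0$. With probability $\varepsilon$, let the cost of a set be a uniformly random entry of the list $c_1,\dots,c_{k+1}$. Otherwise let it be $\varepsilon^m$. Then $\rho=\varepsilon^{-m}$ and $\mu\le2\varepsilon^m$. The algorithm pays at least $\delta c_{k+1}(\varepsilon/m)^{k+1}$ in expectation. As $\varepsilon\to0$, its ratio is therefore

$$
\Omega(\varepsilon^{k+1-m})=\Omega(\rho^{(s-1)/m}).
$$

It follows that $\gamma\ge\max\{\beta^s,(s-1)/m\}\ge\omega_m$. □

As $m\to\infty$, the difference $\beta^s-e^{-s/m}$ tends to zero uniformly in $s\le m$. Hence

$$
\omega_m\to\min_{0\le u\le1}\max\{e^{-u},u\}=\omega=0.567\ldots
$$

Since $\omega>1/2$, for large $m$ it is better to know $\rho$ and face an adversary than to have i.i.d. input and not know $\rho$.

## 5 General Covering Requirements

The proof of Lemma 3 uses the fact that a set bought by the algorithm is of no use for an element that remains uncovered. This fails for general instances of (TF), since the optimum may take more copies of the same set. We show that the bound of Corollary 2 fails as well.

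**Theorem 5** *Fix integers $m\ge2$ and $1\le k\le m/2$, and let*

$$
\gamma_{m,k}=\frac{m-k}{k+m\beta^{2k-m}}.
$$

*There are general instances with arbitrarily large $\rho$ on which every randomized algorithm has ratio $\Omega(\rho^{\gamma_{m,k}}/\log\rho)$, even if it knows $\mathcal D$. The implied constant depends only on $m$.*

*Proof* Let $N$ be a large integer. Put $B=N^{m-k}$ and $W=\lceil N^{m\beta^{2k-m}}\rceil\ge N^m$. The elements are the $k$-subsets $J$ of $[N]$. Each has requirement $B$ and penalty $W/B$ per unit. There are two kinds of sets.

- *Specialist* $v\in[N]$ costs $1$. It supplies one unit to each $J$ that contains $v$, and $B$ units to every other element.
- A *generalist* supplies $B$ units to every element, and has an integer cost between $N^m$ and $W$.

For each integer $y\in[N^m,W]$, a sample is a generalist of cost at least $y$ with probability $y^{-1/m}$. Thus it is a generalist with probability $1/N$. Otherwise it is a uniformly random specialist. We have

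$$
N\le W\le\rho\le WN^k\le2N^{k+m\beta^{2k-m}}. \tag{6}
$$

We bound the optimum in three cases.

1. If $k+1$ distinct specialists appear, one copy of each covers everything, at cost $k+1$.
2. If between $1$ and $k$ distinct specialists appear, then $B$ copies of one of them suffice. This case has probability at most $\binom Nk((k+1)/N)^m\le(k+1)^m/B$.
3. If only generalists appear, take the cheapest. For every integer $y\ge1$, the probability that all samples are generalists of cost at least $y$ is at most $1/y$. So this case contributes at most $1+\ln W$.

Hence $\mathbb E[\mathrm{OPT}]=O(\log N)$.

Now consider an online algorithm. For large $N$, with probability at least $1/2$ the first $k$ sets are distinct specialists. Their labels form an element $J$. If the algorithm buys at least $B/2$ copies of them in total, it pays at least $B/2$. Otherwise $J$ lacks more than $B/2$ units.

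Let $V_d$ be the infimum of the expected future cost, including penalties, over all strategies and all states in which $d$ sets remain and $J$ lacks more than $B/2$ units. Then $V_0\ge W/2$. When a generalist of cost at least $y$ arrives, the algorithm either pays at least $y$ or leaves $J$ as it was. Therefore

$$
V_{d+1}\ge y^{-1/m}\min\{y,V_d\}\qquad\text{for every integer }y\in[N^m,W]. \tag{7}
$$

For $0\le d\le m-2k$, let $\xi_d=N^{m\beta^{2k-m+d}}$, so that each term is the $\beta$th power of the previous one. Using (7) with $y=\lceil\xi_d\rceil\le2\xi_d$, we obtain $V_d\ge2^{-1-d/m}\xi_d$ by induction. In particular, $V_{m-2k}\ge N^m/4$. Another $k$ applications of (7), with $y=N^m$, give $V_{m-k}\ge B/4$.

The expected cost of the algorithm is thus at least $B/8$, and its ratio is $\Omega(N^{m-k}/\log N)$. The theorem follows from (6). □

**Corollary 6** *For every $m\ge2$, the optimal exponent for general instances is strictly larger than $\kappa_m$, even if $\mathcal D$ is known. For all sufficiently large $m$, it is larger than $0.39$.*

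*Proof* We have

$$
\frac1{\gamma_{m,1}}=\beta^{1-m}+\frac1{m-1}<\beta^{1-m}\Big(1+\frac1{m-1}\Big)=\frac1{\kappa_m}.
$$

For $k=\lfloor m/4\rfloor$, the value $\gamma_{m,k}$ tends to $3/(1+4\sqrt e)=0.3950\ldots$ □

For example, with two candidates the exponent is $1/4$ for binary instances and at least $1/3$ for general ones.

## 6 Conclusion

For binary team formation with a known number $m\ge2$ of i.i.d. candidates, the optimal exponent of $\rho$ is $\kappa_m$ when $\rho$ is known and $\omega_m$ when it is not. Both are attained by deterministic algorithms that know nothing else about the distribution. In both settings, many skills give the same exponent as one.

Two questions remain open. The first is the exponent for general instances with known $\rho$. For large $m$ it lies between $0.39$ and the bound $1/2$ inherited from [5], and we do not know whether it stays bounded away from $1/2$. The second is whether the logarithmic factors in Corollary 2 can be removed, as they can for one element [9].
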